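\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\na}[1]{\|#1\|_{a,h}}
\newcommand{\nb}[1]{\|#1\|_{b}}

\begin{document}
\title{A Short Proof of the Second-Order Error Estimates for the Augmented Subspace Method with Crouzeix-Raviart Element}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the second-order error estimates of Guan, Wang, Xie and Zhou for the augmented subspace method with the Crouzeix-Raviart (CR) element. The proof tests the discrete eigenvalue equation with two functions and absorbs one term. It uses no eigenfunction expansion of the error and no earlier error estimate for Ritz vectors. The estimates hold on any nested meshes, provided that the spectral gap, measured from the discrete eigenvalue, is positive. The original statement has eigenvalues of the continuous problem in its constants. We recover exactly those constants when the ratio of the fine to the coarse mesh size is small enough, and an example with a multiple eigenvalue shows that this form cannot hold without some restriction.
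\end{abstract}

\section{Introduction}
Large eigenvalue problems are more expensive than linear systems of the same size, so it is attractive to solve only linear systems on the fine mesh and to keep the eigenvalue computation small. The two-grid method \cite{XuZhou} does this once. The augmented subspace method \cite{LinXie,XuXieZhang} does it repeatedly: each step applies the fine solution operator to the current approximations, adds the results to a fixed coarse space, and solves the Rayleigh-Ritz problem there. Related iterations are analyzed in \cite{He,Vanek}, and nonconforming elements are treated in \cite{Xie}.

For conforming elements, Dang, Wang, Xie and Zhou \cite{Dang} showed that, under a gap condition, one step reduces the algebraic error by a factor of second order in the coarse mesh size $H$. Guan, Wang, Xie and Zhou \cite[Theorem 3.1]{Guan} extended this to the CR element on a fine mesh of size $h$. Their proof has two parts. One bounds the distance from the eigenfunction to the new augmented subspace. The other, which is the longer and for which they refer to \cite{Dang}, bounds the error of the Ritz vectors by that distance. It expands the error in Ritz vectors, computes the coefficients from an identity of Strang and Fix \cite[Lemma 6.4]{StrangFix}, and estimates two sums by Bessel's inequality, one for each norm \cite[Theorem 2.1]{Dang}.

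We observe that the argument of the first part, applied to one more test function, also does the work of the second. The results are as follows.
\begin{itemize}
\item For the first $k$ eigenpairs, both the energy estimate and the $L^2$ estimate follow from the single identity (\ref{key}). The hypotheses are that the spaces are nested and that the gap between the discrete eigenvalue and the discarded Ritz values is positive (Theorem \ref{thm:main}). A change of sign in the test function covers one arbitrary eigenpair (Theorem \ref{thm:one}).
\item Our constants contain only discrete quantities, as do those in the later restatement of the conforming result in \cite[Theorem 2.1]{PASE}. The constants printed in \cite{Guan} contain continuous eigenvalues. We deduce that form for $h\le cH$ with a suitable $c>0$ (Corollary \ref{cor:printed}), and show that it can fail when no restriction is imposed (Example \ref{ex}).
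\end{itemize}
Several ingredients are known. The orthogonal splitting of the error, and the square root factor that it produces, are those of Saad's bound for Ritz vectors \cite[Theorem 4.6]{Saad}. The test with the projection error of the next step is taken from \cite{Dang,Guan}. Combining duality with absorption is familiar from Schatz's argument \cite{Schatz}.

Section \ref{sec:2} fixes the notation. Section \ref{sec:3} contains the method and the proof. Section \ref{sec:4}, on which the proof does not depend, treats the constants with continuous eigenvalues.

\section{The eigenvalue problem and its CR discretization}\label{sec:2}
Let $\Omega\subset\mathbb R^2$ be a convex polygon, and let $0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\Delta$ on $\Omega$ with homogeneous Dirichlet condition. Let $\mathcal T_H$ and $\mathcal T_h$ be shape-regular triangulations of $\Omega$, the second a refinement of the first. The CR space $V_h$ consists of the piecewise linear functions on $\mathcal T_h$ that are continuous at the midpoints of interior edges and vanish at the midpoints of boundary edges. It contains the conforming linear element space $W_H\subset H_0^1(\Omega)$ on $\mathcal T_H$. The forms
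\[
a_h(v,w)=\sum_{K\in\mathcal T_h}\int_K\nabla v\cdot\nabla w\,dx,\qquad b(v,w)=\int_\Omega vw\,dx
\]
are inner products on $V_h$, with norms $\na{\cdot}$ and $\nb{\cdot}$. The discrete eigenpairs satisfy
\begin{equation}\label{eig}
a_h(\bar u_{i,h},v)=\bar\lambda_{i,h}\,b(\bar u_{i,h},v),\qquad\forall v\in V_h,
\end{equation}
where $0<\bar\lambda_{1,h}\le\cdots\le\bar\lambda_{N_h,h}$, $N_h=\dim V_h$, and the $\bar u_{i,h}$ are $a_h$-orthonormal.

Define $T_h:L^2(\Omega)\to V_h$ by $a_h(T_hf,v)=b(f,v)$ for all $v\in V_h$, and put
\[
\eta=\eta_a(W_H)=\sup_{\nb f=1}\ \inf_{w\in W_H}\na{T_hf-w}.
\]
Standard finite element theory \cite{BrennerScott} gives $\eta\le CH$, which is why a factor $\eta^2$ is called second order. We do not use this bound. What we need is the Aubin-Nitsche inequality.

\begin{lemma}\label{lem:dual}
If $v\in V_h$ is $a_h$-orthogonal to $W_H$, then $\nb v\le\eta\na v$.
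\end{lemma}
\begin{proof}
For every $w\in W_H$ we have $\nb v^2=a_h(T_hv-w,v)\le\na{T_hv-w}\na v$. Take the infimum over $w$.
\end{proof}

\section{The augmented subspace method and its convergence}\label{sec:3}
The Ritz pairs of a subspace of $V_h$ are the solutions of (\ref{eig}) with that subspace in place of $V_h$. We list them by increasing Ritz value and take the Ritz vectors $a_h$-orthonormal, so that they are also $b$-orthogonal. For $1\le k<N_h$, Algorithm \ref{alg} is Algorithm 1 of \cite{Guan}, without the scalar factors that leave the spans unchanged.

\begin{algorithm}[ht]
\caption{Augmented subspace iteration for the $k$ lowest eigenpairs}\label{alg}
Let $V_{H,h}^{(1)}$ be the sum of $W_H$ and the span of $k$ linearly independent initial functions in $V_h$.\\
For $m=1,2,\dots$:
\begin{enumerate}
\item Compute the Ritz pairs $(\lambda_{j,h}^{(m)},u_{j,h}^{(m)})$ of $V_{H,h}^{(m)}$ and keep the first $k$.
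\item Put $X_m={\rm span}\{u_{1,h}^{(m)},\dots,u_{k,h}^{(m)}\}$ and $V_{H,h}^{(m+1)}=W_H+T_hX_m$.
\end{enumerate}
\end{algorithm}

Let $F_{k,h}^{(m)}$ be the $a_h$-orthogonal projection onto $X_m$, and let $Y_m$ be the span of the discarded Ritz vectors. Fix $i\le k$ and set
\[
\nu_m=\frac1{\lambda_{k+1,h}^{(m)}},\qquad \delta_m=\frac1{\bar\lambda_{i,h}}-\nu_m,
\]
with $\nu_m=0$ if $Y_m=\{0\}$. The min-max principle gives $\nu_m\le1/\bar\lambda_{k+1,h}$. Thus $\delta_m\ge0$, and $\delta_m$ is the gap $\min_{j>k}|1/\lambda_{j,h}^{(m)}-1/\bar\lambda_{i,h}|$ whenever $Y_m\ne\{0\}$.

\begin{theorem}\label{thm:main}
Let $1\le i\le k$ and $\ell\ge1$, and suppose that $\delta_\ell,\delta_{\ell+1}>0$. Then Algorithm \ref{alg} satisfies
\begin{align}
\na{\bar u_{i,h}-F_{k,h}^{(\ell+1)}\bar u_{i,h}}
&\le\bar\lambda_{i,h}\sqrt{1+\frac{\nu_{\ell+1}\eta^2}{\delta_{\ell+1}^2}}\,
\Big(1+\frac{\nu_\ell}{\delta_\ell}\Big)\,\eta^2\,
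\na{\bar u_{i,h}-F_{k,h}^{(\ell)}\bar u_{i,h}},\label{A}\\
\nb{\bar u_{i,h}-F_{k,h}^{(\ell+1)}\bar u_{i,h}}
&\le\Big(1+\frac{\nu_{\ell+1}}{\delta_{\ell+1}}\Big)\,\eta\,
\na{\bar u_{i,h}-F_{k,h}^{(\ell+1)}\bar u_{i,h}}.\label{B}
\end{align}
In particular, both estimates hold with each $\nu_m$ replaced by $1/\bar\lambda_{k+1,h}$ and each $\delta_m$ replaced by any positive lower bound for it.
\end{theorem}

\begin{proof}
Write $\bar u=\bar u_{i,h}$ and $\bar\lambda=\bar\lambda_{i,h}$. Split $\bar u=x_m+y_m+r_m$, where $x_m\in X_m$, $y_m\in Y_m$, and $r_m$ is $a_h$-orthogonal to $V_{H,h}^{(m)}$. The error is $e_m=\bar u-x_m=y_m+r_m$. The Rayleigh quotient on $Y_m$ is at least $\lambda_{k+1,h}^{(m)}$, and Lemma \ref{lem:dual} applies to $r_m$, so
\begin{equation}\label{small}
\nb{y_m}\le\sqrt{\nu_m}\,\na{y_m},\qquad\nb{r_m}\le\eta\na{r_m}.
\end{equation}

Let $v$ be $y_m$ or $r_{m+1}$. In both cases $b(x_m,v)=0$: in the first because Ritz vectors are $b$-orthogonal, and in the second because $b(x_m,v)=a_h(T_hx_m,v)$ and $T_hx_m\in V_{H,h}^{(m+1)}$. Since $v$ is an $a_h$-orthogonal projection of $\bar u$, testing (\ref{eig}) with $v$ gives
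\begin{equation}\label{key}
\na v^2=a_h(\bar u,v)=\bar\lambda\,b(\bar u,v)=\bar\lambda\,b(e_m,v).
\end{equation}
By the Cauchy-Schwarz inequality and (\ref{small}),
\begin{equation}\label{two}
\na{y_m}\le\bar\lambda\sqrt{\nu_m}\,\nb{e_m},\qquad
\na{r_{m+1}}\le\bar\lambda\eta\,\nb{e_m}.
\end{equation}
Hence $\nb{e_m}\le\nb{y_m}+\nb{r_m}\le\bar\lambda\nu_m\nb{e_m}+\eta\na{r_m}$. For $m=\ell,\ell+1$ we have $1-\bar\lambda\nu_m=\bar\lambda\delta_m>0$, so the first term can be absorbed:
\begin{equation}\label{L2}
\nb{e_m}\le\frac{\eta}{\bar\lambda\delta_m}\na{r_m}
=\Big(1+\frac{\nu_m}{\delta_m}\Big)\eta\,\na{r_m}.
\end{equation}
As $\na{r_m}\le\na{e_m}$, this proves (\ref{B}). Inserting (\ref{L2}) into the first inequality of (\ref{two}) gives
\begin{equation}\label{pyth}
\na{e_m}^2=\na{r_m}^2+\na{y_m}^2\le\Big(1+\frac{\nu_m\eta^2}{\delta_m^2}\Big)\na{r_m}^2.
\end{equation}
Inserting it into the second gives $\na{r_{\ell+1}}\le\bar\lambda(1+\nu_\ell/\delta_\ell)\eta^2\na{e_\ell}$. Together with (\ref{pyth}) for $m=\ell+1$, this is (\ref{A}).
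\end{proof}

The same inequalities show that the square root factor is paid only once, however many steps are taken.

\begin{corollary}
Let $i\le k$, suppose that $g=1/\bar\lambda_{i,h}-1/\bar\lambda_{k+1,h}>0$, and put $\gamma=\eta^2/g$. For any initial functions in Algorithm \ref{alg} and all $\ell\ge1$, the errors $e_m=\bar u_{i,h}-F_{k,h}^{(m)}\bar u_{i,h}$ satisfy
\[
\nb{e_{\ell+1}}\le\gamma^\ell\nb{e_1},\qquad
\na{e_{\ell+1}}\le\sqrt{1+\frac{\eta^2}{\bar\lambda_{k+1,h}\,g^2}}\ \gamma^\ell\,\na{e_1}.
\]
\end{corollary}
\begin{proof}
We have $\delta_m\ge g$ for all $m$. Composing (\ref{L2}) and the second inequality of (\ref{two}) in the two possible orders gives $\nb{e_{m+1}}\le\gamma\nb{e_m}$ and $\na{r_{m+1}}\le\gamma\na{r_m}$. Iterate, and apply (\ref{pyth}) at the last step.
\end{proof}

Algorithm 2 of \cite{Guan} computes one eigenpair, which need not be the lowest. It starts from one function and keeps one Ritz vector in each step. The rule that selects this vector plays no role below. Let $X_m$ be its span, let $E_{i,h}^{(m)}$ be the $a_h$-orthogonal projection onto $X_m$, and again put $V_{H,h}^{(m+1)}=W_H+T_hX_m$. With $j$ running over the discarded Ritz pairs, now set
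\[
\nu_m=\max_j\frac1{\lambda_{j,h}^{(m)}}\le\frac1{\bar\lambda_{1,h}},\qquad
\delta_m=\min_j\Big|\frac1{\lambda_{j,h}^{(m)}}-\frac1{\bar\lambda_{i,h}}\Big|.
\]
If nothing is discarded, take $\nu_m=0$ and $\delta_m=1/\bar\lambda_{i,h}$ as before.

\begin{theorem}\label{thm:one}
Let $1\le i\le N_h$ and $\ell\ge1$, and suppose that $\delta_\ell,\delta_{\ell+1}>0$. Then the iteration for one eigenpair satisfies (\ref{A}) and (\ref{B}) with $E_{i,h}^{(m)}$ in place of $F_{k,h}^{(m)}$.
\end{theorem}
\begin{proof}
Inequalities (\ref{small}) and (\ref{two}) hold as before. Write $y_m=y^++y^-$, where $y^+$ and $y^-$ belong to the discarded Ritz values above and below $\bar\lambda$. As usual for an indefinite form, test with $z=y^+-y^-$, for which $\na z=\na{y_m}$. By the definition of $\delta_m$, then (\ref{eig}), then (\ref{small}),
\[
\delta_m\na{y_m}^2\le\bar\lambda^{-1}a_h(y_m,z)-b(y_m,z)=b(r_m,z)
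\le\eta\sqrt{\nu_m}\,\na{r_m}\na{y_m}.
\]
This gives (\ref{pyth}). By (\ref{small}) it also gives $\nb{e_m}\le(1+\nu_m/\delta_m)\eta\na{r_m}$, the final bound in (\ref{L2}). The rest of the proof is unchanged.
\end{proof}

\section{Estimates in terms of the continuous eigenvalues}\label{sec:4}
Let $p=k+1$ for Algorithm \ref{alg} and $p=1$ for the iteration for one eigenpair, and write $\mu_p=1/\lambda_p$. For $m=\ell,\ell+1$, suppose that some Ritz pair is discarded, and let
\begin{equation}\label{d}
0<d\le d_m\le\min_j\Big|\frac1{\lambda_{j,h}^{(m)}}-\frac1{\lambda_i}\Big|,
\end{equation}
where $j$ runs over the discarded pairs. Theorems 3.1 and 3.2 of \cite{Guan} state (\ref{A}) and (\ref{B}) with $\mu_p$ in place of $\nu_m$ and $d_m$ in place of $\delta_m$. We call this the \emph{continuous form} of the estimates.

For Algorithm \ref{alg} it is immediate from Theorem \ref{thm:main} if $\bar\lambda_{i,h}\le\lambda_i$ and $\lambda_{k+1}\le\lambda_{k+1,h}^{(m)}$ for $m=\ell,\ell+1$, since then $\nu_m\le\mu_p$ and $\delta_m\ge d_m$. These orderings are not automatic for a nonconforming element. They are not needed once the fine mesh is fine enough, because the step $\na{r_m}\le\na{e_m}$ leaves room to absorb the difference between the two sets of constants.

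\begin{corollary}\label{cor:printed}
Assume (\ref{d}). Put $M=\max\{1/\lambda_1,1/\bar\lambda_{1,h}\}$ and $\varepsilon=\max_{j\in\{i,p\}}|1/\bar\lambda_{j,h}-1/\lambda_j|$. For both iterations, the continuous form of (\ref{A}) and (\ref{B}) holds if
\begin{equation}\label{cond}
\varepsilon\Big(\lambda_p+\frac1d\Big)\le\frac{\eta^2}{16\lambda_p^2M^3}.
\end{equation}
There is a constant $c>0$, depending only on $\Omega$, $i$, $p$, $d$ and the shape regularity, such that (\ref{cond}) holds whenever $h\le cH$.
\end{corollary}
\begin{proof}
The numbers $\mu_p$, $\nu_m$, $d_m$ and $\eta^2$ are at most $M$; for $\eta$, take $w=0$ in its definition. Put
\[
s=\frac{\mu_p}{2M}\le\frac12,\qquad\tau=\frac{s\eta}{\sqrt M}\le s,\qquad q=1-\frac{\tau^2}4.
\]
The right side of (\ref{cond}) equals $1-q$. Since $\nu_m\le\mu_p(1+\varepsilon\lambda_p)$ and $\delta_m\ge d_m(1-\varepsilon/d)\ge qd_m>0$, we get
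\begin{equation}\label{loss}
\frac{\nu_m}{\delta_m}\le\frac{\mu_p}{q\,d_m},\qquad
\frac{\nu_m}{\delta_m^2}\le\frac{\mu_p}{q^2d_m^2}.
\end{equation}
We claim that
\begin{equation}\label{gain}
\nb{e_m}\le q\Big(1+\frac{\mu_p}{d_m}\Big)\eta\,\na{e_m}.
\end{equation}
If $\na{y_m}\ge\tau\na{e_m}$, then $\na{r_m}\le\sqrt{1-\tau^2}\,\na{e_m}\le q^2\na{e_m}$, and the claim follows from (\ref{loss}) and the final bound in (\ref{L2}). Otherwise (\ref{small}) gives $\nb{e_m}\le(1+s)\eta\na{e_m}$, and
\[
1+s\le(1-s^2/4)(1+2s)\le q(1+\mu_p/d_m).
\]
This proves (\ref{gain}), which contains the continuous form of (\ref{B}). For (\ref{A}), combine (\ref{pyth}) at $m=\ell+1$ with the second inequality of (\ref{two}) and with (\ref{gain}) at $m=\ell$. By (\ref{loss}), the square root exceeds its continuous form by a factor of at most $1/q$, which the factor $q$ in (\ref{gain}) cancels.

For the last assertion we use the classical CR estimate on a convex polygon: for each fixed $j$ and all small $h$, $|\bar\lambda_{j,h}-\lambda_j|\le C_jh^2$ (see \cite{Boffi}). It gives $\varepsilon\le Ch^2$ and $M\le C$, so it suffices to show that $\eta\ge H/C$ when $h/H$ is small. Take $K\in\mathcal T_H$ of diameter $H$. Let $\beta$ be the product of its barycentric coordinates, extended by zero, and let $v\in V_h$ be the continuous piecewise linear interpolant of $\beta$ on $\mathcal T_h$. Then $v$ vanishes outside the interior of $K$, so $\int_K\nabla v\,dx=0$ and $v$ is $a_h$-orthogonal to $W_H$. Moreover $|\nabla v|\le C/H$ and $|v-\beta|\le Ch/H$. Thus $\na v\le C$ and, for small $h/H$, $\nb v\ge H/C$. Lemma \ref{lem:dual} now gives $\eta\ge H/C$.
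\end{proof}

Condition (\ref{d}) alone does not imply the continuous form, because it does not exclude $\delta_m=0$.

\begin{example}\label{ex}
Let $\Omega$ be the unit square and $R$ the rotation by $\pi/2$ about its center. Take any nested $R$-invariant meshes with rational vertices such that $\mathcal T_H$ has an interior vertex other than the center. Then $W_H$ contains a function $w\ne0$ with $w\circ R^2=-w$. Decompose $w$ along the eigenspaces of (\ref{eig}), and let $v$ be its normalized component for the largest eigenvalue that occurs. By symmetry, $v\circ R$ is an eigenfunction for the same eigenvalue and $v\circ R^2=-v$. So $a_h(v,v\circ R)=a_h(v\circ R,-v)$, and this number is zero.

Choose $k$ and the eigenbasis so that $\bar u_{1,h},\dots,\bar u_{k-1,h}$ span the lower eigenspaces, $\bar u_{k,h}=v\circ R$ and $\bar u_{k+1,h}=v$. Start Algorithm \ref{alg} from $\bar u_{1,h},\dots,\bar u_{k,h}$. The space $V_{H,h}^{(1)}$ contains $w$, hence also $v$. The first step may keep $\bar u_{1,h},\dots,\bar u_{k,h}$. Then $V_{H,h}^{(2)}=V_{H,h}^{(1)}$, and the second step may keep $\bar u_{1,h},\dots,\bar u_{k-1,h},\bar u_{k+1,h}$. For $i=k$ this gives $\na{e_1}=0$ and $\na{e_2}=1$, so (\ref{A}) fails with every finite constant.

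Nevertheless (\ref{d}) holds for some $d>0$. The stiffness and mass matrices are rational, so, taking $w$ with rational nodal values, $V_{H,h}^{(1)}$ has a basis with algebraic coordinates. Its Ritz values are therefore algebraic, while $\lambda_k$ is a positive integer multiple of $\pi^2$.
\end{example}

\begin{remark}
The example uses a tie between Ritz values, and its $k$ depends on the meshes. We do not decide whether the continuous form can fail when the $\delta_m$ are positive and (\ref{cond}) is violated. Theorems \ref{thm:main} and \ref{thm:one} apply in that case too.
\end{remark}

\section{Concluding remarks}
The discarded Ritz vectors and the orthogonal complement of the next augmented subspace are both $L^2$-orthogonal to the current approximations. When the discrete gap is positive, this fact and the Aubin-Nitsche inequality give the second-order estimates. Section \ref{sec:3} uses only that $a_h$ and $b$ are inner products on a finite dimensional space containing $W_H$. It therefore applies without change to conforming elements and to symmetric positive definite matrix pencils with any coarse subspace.

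\end{document}
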